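\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Penrose limit theorem for the generalized roll-call model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a roll-call on a yes-no question the probability of being pivotal is the Shapley-Shubik index, for every exchangeable distribution of the votes. Kurz observed that this invariance is lost with more than two levels of approval. We prove that it returns in large weighted assemblies. Let the outcome be any monotonic function of the total weights cast for the levels, such that coalitions below a fixed weight cannot overturn an otherwise unanimous extreme vote. For every exchangeable distribution under which both extreme levels receive at least a fixed fraction of the votes, the $\ell_1$-distance between roll-call power and relative weight is $O(\Delta^{1/10})$, where $\Delta$ is the largest relative weight. The bound is uniform in the rule and in the numbers of input and output levels, which may be infinite. For independent, identically distributed votes that attain both extremes with positive probability it improves to $O(\sqrt{\Delta}\log^2(1/\Delta))$, which is optimal up to logarithmic factors. This extends Neyman's theorem on weighted majority games. We also treat continuous games built from finitely many weighted averages and, for independent votes and divisible outstanding weight, rules such as Borda and instant runoff.
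\end{abstract}

\section{Introduction}
\label{sec_introduction}

A shareholder meeting votes on a resolution. Every shareholder may approve, abstain, or object, and the resolution is carried if the approving shares outnumber the objecting ones and make up at least a quarter of the capital. A council of states, weighted by population, grades a project on a scale with six levels. The result is the weighted median, except that the project gets the lowest grade if a third of the weight has chosen that grade.

Neither body decides by comparing a single sum with a quota. In both, however, the outcome is a monotonic function of the \emph{tally}, i.e., of the total weights cast for the different levels. We will speak of \emph{tally games}.

How is influence distributed in such a body? For yes-no decisions the Shapley-Shubik index \cite{ss} gives a well-founded answer. Call the voters in random order, and let the pivot be the voter whose declaration settles the outcome. Felsenthal and Machover \cite{fm96} showed that the probability of being the pivot equals the index. This holds in all simple games if the distribution of the votes is \emph{anonymous}, i.e., exchangeable \cite{hu,kurz}, and only then \cite{kn}. So one can use the index without knowing how popular the proposals will be.

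The roll-call also defines an index for more than two levels \cite{fm97,freixas}. Kurz \cite{kurz} interpreted it as a reduction of uncertainty and considered a continuum of levels. He observed that the index now depends on the distribution of the votes, and he left its status open. It has since been axiomatized for the uniform distribution, see \cite{kmt}. This does not tell us how much of the resulting numbers is due to the choice of that distribution.

Here we answer the question for large weighted assemblies. Let $w$ be the vector of relative weights and $\Delta$ its largest entry. Suppose that a coalition of weight less than $\sqrt\Delta$ cannot change the outcome if all other voters choose the lowest level, or if they all choose the highest. Let $p$ be any anonymous distribution under which each of these two levels is chosen by at least a fraction $\rho$ of the voters. Theorem~\ref{thm_main} states that the roll-call index of every such tally game $v$ satisfies
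$$
  \sum_{i=1}^n\left|\varphi_i^p(v)-w_i\right|\le C_\rho\,\Delta^{1/10},
$$
where $C_\rho$ depends on $\rho$ only. Thus, in the limit, power depends neither on the distribution of the votes, nor on the rule, nor on the numbers of levels. The rule need not be continuous or convex, it may change with the number of voters, and the weights may live on arbitrarily many scales. Theorem~\ref{thm_iid} gives the optimal exponent $\frac12$, up to logarithms, for independent, identically distributed votes with atoms at both extremes, if the condition on small coalitions holds up to a fixed weight.

Statements of this type go back to Penrose and are called Penrose limit theorems, see \cite{lm}. The closest earlier result is Neyman's renewal theorem for sampling without replacement \cite{neyman}, see also \cite{shapiro}. It says that the Shapley-Shubik index of a binary weighted majority game with quota $Q$ approaches $w$ in the $\ell_1$-norm as $\Delta/\min\{Q,1-Q\}\to0$. The problem of explicit bounds is discussed in \cite{approx}. With abstention, Lindner \cite{lindner} proved a special case for the Penrose-Banzhaf measure. We know of no earlier limit theorem of this type for the roll-call index with more than two levels. Once the votes are fixed, a tally game gives rise to vector measure games. For these the diagonal formula of \cite{as} requires smoothness, and already two-house majority games need not have an asymptotic value, see \cite{ns}.

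Our proof does not use Neyman's theorem. We call one group of voters slightly earlier and another slightly later, with no net change in the expected weight called. As both groups vote alike, the course of the tally hardly changes, and neither does the expected time of the decision. The derivative of that time with respect to the shift compares the powers of the two groups. Bernstein's inequality for polynomials turns a small change into a small derivative, provided that not too many voters are shifted. A huge number of tiny voters is handled by shifting everybody else in the opposite direction.

Section~\ref{sec_preliminaries} contains the definitions and three quoted results. The argument just sketched is carried out in Section~\ref{sec_time}. In Section~\ref{sec_main_result} we deal with decisions that fall at the very end of the roll-call, prove the main result, and give examples on its assumptions. Unordered alternatives are the topic of Section~\ref{sec_unordered}, and continuous games that of Section~\ref{sec_limiting_case}. Section~\ref{sec_conclusion} lists some remaining questions.

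\section{Preliminaries}
\label{sec_preliminaries}

Let $N=\{1,\dots,n\}$ be the set of voters and let $J\subseteq[0,1]$ be a closed set of levels containing $0$ and $1$. For $x\in J^n$, $S\subseteq N$, and $a\in J$ we write $(x_S,a)$ for the vector that agrees with $x$ on $S$ and equals $a$ elsewhere.

\begin{Definition}
  A \emph{monotonic game} is a non-decreasing Borel function $v\colon J^n\to[0,1]$ with $v(0,\dots,0)=0$ and $v(1,\dots,1)=1$. The \emph{uncertainty} after the voters in $S$ have been called is $\operatorname{unc}_x(S)=v(x_S,1)-v(x_S,0)$. For a random vote vector $X$ with distribution $p$, the \emph{roll-call index} is
  $$
    \varphi_i^p(v)=\E\big[\operatorname{unc}_X(P_i)-\operatorname{unc}_X(P_i\cup\{i\})\big],
  $$
  where $P_i$ is the set of predecessors of $i$ in a uniformly random ordering, independent of $X$. We call $X$ and $p$ \emph{anonymous} if $p$ is invariant under permutations of the voters.
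\end{Definition}

The entries of $\varphi^p(v)$ are non-negative and sum to $1$. For two outcomes $\varphi_i^p(v)$ is the probability that $i$ is the pivot. If $p$ is uniform and there are $j$ inputs and $k$ equidistant outputs, we obtain the index for $(j,k)$ games from \cite{freixas}, see \cite[Lemma 3.1]{kmt}. For uniform $p$ it is also the influence measure of \cite{kurz} for monotonic output-rough games and for continuous games.

Throughout, $w_1\ge\dots\ge w_n>0$ are weights with sum $1$. We put $\Delta=w_1$ and $w(S)=\sum_{i\in S}w_i$, so that $n\ge1/\Delta$. For $u\colon J\to[0,1]$ we abbreviate
$$
  u_x(S)=\sum_{i\in S}w_i\,u(x_i).
$$

\begin{Definition}
  A \emph{score} is a non-decreasing function $u\colon J\to[0,1]$ with $u(0)=0$ and $u(1)=1$. Let $\mathcal U$ be a non-empty countable family of scores. A monotonic game $v$ is a \emph{tally game} with weights $w$ and scores $\mathcal U$ if $v(x)\le v(y)$ whenever $u_x(N)\le u_y(N)$ for all $u\in\mathcal U$.
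\end{Definition}

The standard choice for $\mathcal U$ consists of the indicator functions of $[a,1]$ for rational $0<a\le1$. It covers every function of the tally that does not decrease when weight is moved to a higher level. Other families are only needed in Section~\ref{sec_limiting_case}.

Two degenerate situations have to be excluded: rules close to unanimity, and votes that hardly differ from each other.

\begin{Definition}
  For $q>0$ we set
  $$
    \theta_v(q)=\max_{w(S)<q}v(\one_S,0)+\max_{w(S)<q}\big(1-v(\mathbf 0_S,1)\big).
  $$
  Let $0<\rho\le\frac12$. A vector $x\in J^n$ is \emph{$\rho$-dispersed} if its $\lceil\rho n\rceil$th smallest entry $a$ and its $\lceil\rho n\rceil$th largest entry $b$ satisfy $u(b)-u(a)\ge\rho$ for all $u\in\mathcal U$.
\end{Definition}

So $\theta_v(q)=0$ means that no coalition of weight less than $q$ can overturn an otherwise unanimous extreme vote. Both introductory examples have $\theta_v(\frac14)=0$. A vector with at least $\rho n$ zeros and at least $\rho n$ ones is $\rho$-dispersed for every $\mathcal U$.

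By $C$ we denote absolute constants and by $C_\rho$ constants depending only on $\rho$. Both may change from line to line. We put
$$
  \ell(m)=\frac{\log^2(m+2)}{\sqrt m}\qquad\text{and}\qquad D(z)=\min_{\lambda\in\mathbb R}\|z-\lambda w\|_1
$$
for $m>0$ and $z\in\mathbb R^n$. For real $a\ge0$ we have
\begin{equation}
  \label{eq_ell}
  \ell(2^am)\le(a+1)^2\,2^{-a/2}\,\ell(m)\le C\ell(m).
\end{equation}
The function $D$ is a seminorm with $D(z)\le\|z\|_1$. If the entries of $z$ sum to $1$, then $|1-\lambda|\le\|z-\lambda w\|_1$ for every $\lambda$, and hence
\begin{equation}
  \label{eq_normalize}
  \|z-w\|_1\le2D(z).
\end{equation}

Apart from the usual tail and maximal inequalities, we need the following three results.
\begin{itemize}
  \item \emph{Hoeffding} \cite[Theorem 4]{hoeffding}. The expectation of a continuous convex function of the sum of a sample drawn without replacement is at most the corresponding expectation with replacement.
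  \item \emph{Sakhanenko} \cite{sakhanenko}, see \cite[Theorem 1]{zaitsev} with $\tau=2$. There is an absolute constant $c_0>0$ with the following property. Any finite sequence of independent centered random variables $\xi_i$ with $|\xi_i|\le1$ and total variance $V$ can be coupled with independent centered Gaussians $\zeta_i$ of the same variances so that
  $$
    \E\exp\Big(c_0\max_l\Big|\sum_{i\le l}(\xi_i-\zeta_i)\Big|\Big)\le1+\sqrt V.
  $$
  \item \emph{Bernstein}, see \cite[Section 5.1]{be}. Every real polynomial $P$ of degree at most $r$ satisfies $|P'(0)|\le\frac{r}{s_0}\max_{|s|\le s_0}|P(s)|$ for all $s_0>0$.
\end{itemize}

\section{The roll-call in continuous time}
\label{sec_time}

We study the rise of the lower bound $v(x_S,0)$ and the fall of the upper bound $v(x_S,1)$ separately. The next definition covers both, as well as the unordered case.

\begin{Definition}
  \label{def_scheme}
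  A \emph{scheme} with parameter $0<\rho\le1$ consists of an anonymous random vector $X\in J^n$, a countable family $\mathcal V$ of functions $J\to[0,1]$, each monotonic or the indicator of a point, and functions $g_x\colon2^N\to[0,1]$, measurable in $x$, such that
  \begin{itemize}
    \item[(a)] almost surely $\frac1n\sum_{i}u(X_i)\ge\rho$ for all $u\in\mathcal V$;
    \item[(b)] $g_x(S)\le g_x(T)$ whenever $u_x(S)\le u_x(T)$ for all $u\in\mathcal V$.
  \end{itemize}
\end{Definition}

Fix a scheme for the rest of this section. Let voter $i$ be called at time $U_i$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $X$. Put $S_t=\{i:U_i\le t\}$. Following Owen \cite{owen}, we consider the multilinear extension
$$
  f(y)=\sum_{S\subseteq N}\E[g_X(S)]\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i),
$$
which is non-decreasing on $[0,1]^n$ by (b). For $0\le t\le1$ let $F(t)=f(t\one)=\E[g_X(S_t)]$. We put $F(t)=F(0)$ for $t<0$ and $F(t)=F(1)$ for $t>1$. Since $\partial_if(t\one)=\E[g_X(S_t\cup\{i\})-g_X(S_t\setminus\{i\})]$, the expected increase caused by voter $i$ between the times $a$ and $b$ is
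$$
  \Phi_i[a,b]=\int_a^b\partial_if(t\one)\,dt\ge0,\qquad\text{and}\qquad\|\Phi[a,b]\|_1=F(b)-F(a).
$$

For a threshold $\delta>0$ we set
$$
  \omega_i=\min\{w_i/\delta,1\},\qquad M=M(\delta)=\sum_{i\in N}\omega_i,\qquad A=A(\delta)=\{i:w_i\le\delta\}.
$$
One may think of $M$ as the effective number of voters at scale $\delta$. We have $|N\setminus A|\le M$ and $\sum_i\omega_i^2\le M$. Moreover, $w_i\ge\delta\omega_i$, with equality on $A$.

For $z\in\mathbb R^n$ let $\|z\|_x$ be the maximum of $|\sum_{i:\,x_i\in I}z_i|$ over all intervals $I$. The upper level sets of each $u\in\mathcal V$ are intervals of $J$. Integrating over them gives
\begin{equation}
  \label{eq_layer}
  \Big|\sum_{i\in N}z_i\,u(x_i)\Big|\le\|z\|_x\qquad\text{for all }u\in\mathcal V.
\end{equation}
If the voters are sorted by their votes, then $\|z\|_x$ is at most twice the largest absolute value of a partial sum of $z$.

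\begin{Lemma}
  \label{lemma_permutation}
  Let $z\in[-2,2]^n$ with $\sum_iz_i=0$, and let $r\ge1$. With probability at least $1-4e^{-r}$ we have $\|z\|_X\le C(\|z\|_2\sqrt r+r)$.
\end{Lemma}
\begin{Proof}
  We may assume $z\neq0$. Sort the voters by their votes and break ties at random. By anonymity the resulting ordering is uniform. Let $Z_l$ be the partial sums of $z$ in this ordering and $l_0=\lfloor n/2\rfloor$. As in \cite{serfling}, the variables $Y_l=nZ_l/(n-l)$, $l\le l_0$, form a martingale, and $1\le n/(n-l)\le2$. Hoeffding's theorem and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give $\E\exp(\lambda Y_{l_0})\le\exp(2\lambda^2\|z\|_2^2)$ for $|\lambda|\le\frac14$. Take $\lambda=\min\{\frac14,\sqrt r/\|z\|_2\}$. By Doob's inequality, $\max_{l\le l_0}|Z_l|\le3r/\lambda$ with probability at least $1-2e^{-r}$. Since $Z_n=0$, the reversed ordering gives the same bound for $l>l_0$.
\end{Proof}

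So, every short time interval adds a definite amount to all scores at once:

\begin{Lemma}
  \label{lemma_sprinkle}
  There is an absolute constant $C_1\ge8$ such that the following holds. Let $r\ge1$ and $\eps M\ge C_1r/\rho^2$, and let $T$ be the set of voters called in a given subinterval of $[0,1]$ of length $\eps$. With probability at least $1-5e^{-r}$ we have $u_X(T)\ge\delta\rho\eps M/4$ for all $u\in\mathcal V$.
\end{Lemma}
\begin{Proof}
  By the Chernoff bound, $W=\sum_{i\in T}\omega_i$ is at least $\eps M/2$, except with probability at most $e^{-\eps M/8}\le e^{-r}$. Condition on such a set $T$ and put $z_i=\omega_i1_{\{i\in T\}}-W/n$. Then $\sum_iz_i=0$, $|z_i|\le1$, and $\|z\|_2^2\le W$. By (a), Inequality~(\ref{eq_layer}), and Lemma~\ref{lemma_permutation}, with probability at least $1-4e^{-r}$ all $u\in\mathcal V$ satisfy
  $$
    u_X(T)/\delta\ge\sum_{i\in T}\omega_iu(X_i)\ge\rho W-C(\sqrt{Wr}+r).
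  $$
  This is at least $\rho W/2$ if $C_1$ is large enough.
\end{Proof}

In the next two lemmas we assume $0<\eta\le\frac12$ and use the notation
$$
  m=\eta M,\qquad s_0=\frac{\eta}{\sqrt m},\qquad\eps=\frac{C_2\,\eta\log m}{\rho^2\,m},
$$
where $C_2\ge C_1$ is a sufficiently large absolute constant. The first lemma says that a perturbation of size $s_0$ which preserves the expected weight called has no more effect than a time shift of size $\eps$. For large $m$ the latter is much smaller.

\begin{Lemma}
  \label{lemma_exchange}
  Let $m\ge64$, and let $c\in[-2,2]^n$ vanish outside $A$ and satisfy $\sum_ic_iw_i=0$. If $\eta/2\le\min\{t,1-t\}\le3\eta$ and $|s|\le s_0$, then
  $$
    F(t-\eps)-C/m\le f(t\one+sc)\le F(t+\eps)+C/m.
  $$
\end{Lemma}
\begin{Proof}
  Put $y=t\one+sc$, $r=\log m$, and $\sigma(a)=\sqrt{a(1-a)}$. Since $|y_i-t|\le2s_0\le\eta/4$, we have $0<y_i<1$ and $\sigma(y_i)^2\le4\eta$. Also $\eta/4\le\sigma(t)^2\le3\eta$ and $Ms_0^2=\eta$.

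  Fix a vote vector $x$ and sort the voters by it. We couple two vectors $B$ and $B'$, each with independent entries in $\{0,1\}$, whose means are $t\one$ and $y$. Outside $A$ we take $B_i'=B_i$, independently of the rest. On $A$ we apply Sakhanenko's theorem, in the sorted order, to the variables $\omega_i(B_i-t)$ and to the variables $\omega_i(B_i'-y_i)$. Both total variances are at most $4m$. Write the approximating Gaussians as $\omega_i\sigma(t)G_i$ and $\omega_i\sigma(y_i)G_i$ with the same independent standard Gaussians $G_i$, and make the two Bernoulli vectors on $A$ conditionally independent given $G$. By Markov's inequality, both approximation errors are at most $Cr$, except with probability at most $C/m$.

  We have $|\sigma(y_i)-\sigma(t)|\le|y_i-t|/\sigma(t)$. So the difference of the two Gaussian sequences has total variance at most $4Ms_0^2/\sigma(t)^2\le16$. By L\'evy's maximal inequality its partial sums are also at most $Cr$ in absolute value, except with probability at most $C/m$. With products of vectors taken entrywise, we obtain
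  $$
    \|\omega(B'-B)-s\,\omega c\|_x\le Cr
  $$
  with probability at least $1-C/m$.

  Now draw $X$ and use this coupling with $x=X$. Each of $B$ and $B'$ is independent of $X$, because its conditional distribution does not depend on $x$. The vector $\omega c$ has sum $\delta^{-1}\sum_ic_iw_i=0$ and Euclidean norm at most $2\sqrt M$. Lemma~\ref{lemma_permutation} gives $|s|\,\|\omega c\|_X\le Cs_0(\sqrt{Mr}+r)\le Cr$ with probability at least $1-4/m$. Let $S$ and $S'$ be the supports of $B$ and $B'$. They differ only inside $A$, where $w_i=\delta\omega_i$. By Inequality~(\ref{eq_layer}) there is an absolute constant $C_3$ such that, with probability at least $1-C/m$,
  $$
    |u_X(S')-u_X(S)|\le C_3\,\delta r\qquad\text{for all }u\in\mathcal V.
  $$

  Choose the calling times so that $S=S_t$, by drawing $U_i$ uniformly from $[0,t]$ if $B_i=1$ and from $(t,1]$ otherwise. Assume $t+\eps\le1$, and let $C_2\ge4C_3$. As $\eps M=C_2r/\rho^2$, Lemma~\ref{lemma_sprinkle} gives $u_X(S_{t+\eps}\setminus S_t)\ge C_3\delta r$ for all $u$, except with probability at most $5/m$. So (b) yields $g_X(S')\le g_X(S_{t+\eps})$ with probability at least $1-C/m$. Taking expectations gives the upper bound. For $t+\eps>1$ it follows from the monotonicity of $f$. The lower bound is obtained in the same way from $S_t\setminus S_{t-\eps}$.
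\end{Proof}

Next we differentiate this estimate. Note that the support of $c$ may be arbitrarily large compared with $M$.

\begin{Lemma}
  \label{lemma_derivative}
  Let $m$ and $c$ be as in Lemma~\ref{lemma_exchange}. Assume that, for some $|\beta|\le2$, all but at most $2M$ entries of $c$ equal $\beta$. If $\eta\le\min\{t,1-t\}\le2\eta$ for all $t\in[a,b]$, then
  $$
    \Big|\sum_{i\in N}c_i\,\Phi_i[a,b]\Big|\le C\rho^{-2}\ell(m).
  $$
\end{Lemma}
\begin{Proof}
  We have $b-a\le2\eta$. The vector $\tilde c=c-\beta\one$ satisfies $\|\tilde c\|_2^2\le32M$. Consider the polynomial
  $$
    \Gamma(s)=\int_a^bf(t\one+s\tilde c)\,dt+\beta\int_0^s\big(f(b\one+\xi\tilde c)-f(a\one+\xi\tilde c)\big)\,d\xi-\int_a^bF(t)\,dt.
  $$
  Its derivative at zero is
  $$
    \Gamma'(0)=\sum_i\tilde c_i\,\Phi_i[a,b]+\beta\big(F(b)-F(a)\big)=\sum_ic_i\,\Phi_i[a,b].
  $$

  First let $s$ be real with $|s|\le s_0$, and let $t\in[a,b]$. We have $t\one+s\tilde c=(t-\beta s)\one+sc$ and $|\beta s|\le\eta/4$. Lemma~\ref{lemma_exchange} gives
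  $$
    |f(t\one+s\tilde c)-F(t-\beta s)|\le H(t-\beta s),\quad\text{where}\quad H(t)=F(t+\eps)-F(t-\eps)+C/m.
  $$
  As $F$ is non-decreasing with values in $[0,1]$, the integral of $H$ over any interval of length at most $2\eta$ is at most $2\eps+C\eta/m\le C\eps$. So replacing the three occurrences of $f$ in $\Gamma(s)$ by the corresponding values of $F$ causes an error of at most $C\eps$. Here the factor $\beta$ is absorbed by the substitution $\xi\mapsto\beta\xi$. The replacement yields
  $$
    \int_{a-\beta s}^{b-\beta s}F+\int_{b-\beta s}^bF-\int_{a-\beta s}^aF-\int_a^bF=0.
  $$
  Hence $|\Gamma(s)|\le C\eps$ on $[-s_0,s_0]$.

  Now let $s$ be complex with $|s|\le2s_0$. By multilinearity,
  $$
    f(t\one+s\tilde c)=\E\Big[g_X(S_t)\prod_{i\in N}\Big(1+s\tilde c_i\,\frac{1_{\{i\in S_t\}}-t}{t(1-t)}\Big)\Big].
  $$
  For $t\in[a,b]$ we have $t(1-t)\ge\eta/2$. The Cauchy-Schwarz inequality and $Ms_0^2=\eta$ give
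  $$
    |f(t\one+s\tilde c)|^2\le\prod_{i\in N}\Big(1+\frac{|s|^2\tilde c_i^2}{t(1-t)}\Big)\le\exp\Big(\frac{4s_0^2\cdot32M}{\eta/2}\Big)\le C.
  $$
  Thus $|\Gamma(s)|\le C\eta$ on this disc. Let $P$ be the Taylor polynomial of $\Gamma$ at zero of order $\lceil\log_2m\rceil$. By Cauchy's estimates, $|\Gamma-P|\le C\eta/m\le C\eps$ on $[-s_0,s_0]$, so that $|P|\le C\eps$ there. Bernstein's inequality gives
  $$
    |\Gamma'(0)|=|P'(0)|\le\frac{C\eps\log m}{s_0}\le C\rho^{-2}\ell(m).
  $$
\end{Proof}

It remains to sum over the scales of the weights and of the time.

\begin{Lemma}
  \label{lemma_key}
  Let $\delta\ge w_n$, $0<\eta\le\frac12$, and $[a,b]\subseteq[\eta,1-\eta]$. With $\lambda=\sum_{i\in A}\Phi_i[a,b]/w(A)$ we have
  $$
    \sum_{i\in A}\big|\Phi_i[a,b]-\lambda w_i\big|\le C\rho^{-2}\ell(\eta M).
  $$
  In particular, $D(\Phi[a,b])\le C\rho^{-2}\ell(\eta/\Delta)$.
\end{Lemma}
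\begin{Proof}
  The left hand side is at most $2$, so we may assume $\eta M\ge64$. The function $M(\cdot)$ is continuous and non-increasing, and $M(w_n)=n$. So we can choose $\delta=\delta_0>\delta_1>\cdots$ with $M(\delta_l)=2^lM$, as long as $2^lM\le n$. For these $l$ put $A_l=A(\delta_l)$, and for all larger $l$ put $A_l=\emptyset$. Then $A_0\supseteq A_1\supseteq\cdots$ and $|N\setminus A_l|\le2^lM$ for all $l$.

  Let $e_i$ be the sign of $\Phi_i[a,b]-\lambda w_i$ for $i\in A$, and $e_i=0$ otherwise. Let $e^l$ arise from $e$ by replacing the entries in $A_l$ by their $w$-weighted mean, and put $c^l=e^{l+1}-e^l$. Since $e^l=e$ as soon as $2^lM>n$, the choice of $\lambda$ gives
  $$
    \sum_{i\in A}\big|\Phi_i[a,b]-\lambda w_i\big|=\sum_{i\in N}(e_i-e_i^0)\,\Phi_i[a,b]=\sum_{l:\,2^lM\le n}\ \sum_{i\in N}c_i^l\,\Phi_i[a,b].
  $$
  The vector $c^l\in[-2,2]^n$ vanishes outside $A_l$ and satisfies $\sum_ic_i^lw_i=0$. It is constant on $A_{l+1}$, whose complement has at most $2M(\delta_l)$ elements. So Lemma~\ref{lemma_derivative} applies to $c^l$ with the threshold $\delta_l$.

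  Split $[a,b]$ into intervals on which $2^r\eta\le\min\{t,1-t\}\le2^{r+1}\eta$, using at most two for each integer $r\ge0$. The above sum is then at most $C\rho^{-2}\sum_{l,r\ge0}\ell(2^{l+r}\eta M)$, and Inequality~(\ref{eq_ell}) gives the claim. For the last statement take $\delta=\Delta$, so that $A=N$ and $M=1/\Delta$.
\end{Proof}

\section{The main result}
\label{sec_main_result}

Let $v$ be a tally game with scores $\mathcal U$, and put
$$
  g_x^-(S)=v(x_S,0),\qquad g_x^+(S)=1-v(x_S,1).
$$
Condition (b) holds for $g^-$ with $\mathcal V=\mathcal U$, and for $g^+$ with $\mathcal V=\{1-u:u\in\mathcal U\}$. If $X$ is anonymous and always $\rho$-dispersed, we obtain two schemes with parameter $\rho^2$. We mark their quantities by $-$ and $+$. Since $g_x^-+g_x^+=1-\operatorname{unc}_x$, we have
\begin{equation}
  \label{eq_split}
  \varphi^p(v)=\Phi^-[0,1]+\Phi^+[0,1].
\end{equation}
This is a form of the representation of the index as a Shapley value in \cite{kmt}.

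Lemma~\ref{lemma_key} says nothing about the very end of the roll-call. That is where close decisions fall, e.g., those under simple majority with uniformly distributed votes. To get near enough to the end we set the heaviest voters aside. Up to the end of the proof of Theorem~\ref{thm_main} we use
\begin{equation}
  \label{eq_parameters}
  \gamma=\Delta^{1/9},\qquad h=\lceil\gamma^{-8}\rceil,\qquad\delta=w_h,\qquad\eta=\delta/\gamma^2,
\end{equation}
and we assume $\gamma\le\frac18$. Then $2h\Delta\le4\gamma\le\frac12$, $n\ge4h$, and $\eta\le\gamma^7$.

\begin{Lemma}
  \label{lemma_bulk}
  In every scheme with parameter $\rho$ we have
  \begin{itemize}
    \item[(i)] $\sum_{i\in T}\Phi_i[0,1]\le C_\rho\,\gamma\log(1/\gamma)$ for every set $T$ of at most $2h$ voters;
    \item[(ii)] $D(\Phi[\eta,1-\eta])\le C_\rho\,\gamma\log^2(1/\gamma)$.
  \end{itemize}
\end{Lemma}
\begin{Proof}
  Let $r=\log(1/\Delta)$ and $\eps=C_1r\Delta/\rho^2$. We claim that $\Phi_i[0,1]\le\eps+5\Delta$ for each voter $i$, which implies (i). We may assume $\eps<1$. For $t\le1-\eps$, Lemma~\ref{lemma_sprinkle} with the threshold $\Delta$ gives $u_X(S_{t+\eps}\setminus S_t)\ge2\Delta$ for all $u$, except with probability at most $5\Delta$. By (b),
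  $$
    \E[g_X(S_t\cup\{i\})]\le\E[g_X(S_{t+\eps}\setminus\{i\})]+5\Delta.
  $$
  Integrating over $t\le1-\eps$, and bounding the left hand side by $1$ for larger $t$, proves the claim.

  For (ii), note that fewer than $h$ voters lie outside $A=A(\delta)$. So $w(N\setminus A)\le2\gamma$ and $\eta M\ge\eta\,w(A)/\delta\ge1/(2\gamma^2)$. By Lemma~\ref{lemma_key} there is a $\lambda\in[0,2]$ for which the voters in $A$ contribute at most $C_\rho\gamma\log^2(1/\gamma)$ to $\|\Phi[\eta,1-\eta]-\lambda w\|_1$. By (i), the others contribute at most $C_\rho\gamma\log(1/\gamma)+4\gamma$.
\end{Proof}

For the end of the roll-call we will use a dichotomy: either the weights are spread out and late decisions are rare, or they are almost equal and late decisions are shared almost equally. Both cases rest on a variant of Erd\H{o}s' solution of the Littlewood-Offord problem \cite{erdos}, which we prove with Lubell's random chains \cite{lubell}.

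Let $N_0=\{i:h<i\le n-h\}$ and $d=w_h-w_{n+1-h}$. Call $y'\in J^n$ \emph{$R$-close} to $y$ if $|u_{y'}(N)-u_y(N)|\le R$ for all $u\in\mathcal U$. Let $o_R(y)$ be the difference between the supremum and the infimum of $v$ over all vectors that are $R$-close to $y$. Note that $o_0(y)=0$.

\begin{Lemma}
  \label{lemma_anticoncentration}
  Let $d>0$, and let $X$ be a uniformly random permutation of a fixed $\rho$-dispersed vector. Let $\frac12\le t\le1$ and $i\in N_0$, and let $T$ be one of $S_t$, $S_t\cup\{i\}$, and $S_t\setminus\{i\}$. For $Y=(X_T,0)$ or $Y=(X_T,1)$ and all $R\ge0$ we have
  $$
    \E[o_R(Y)]\le C_\rho\,(1+R/d)\,\gamma^4.
  $$
\end{Lemma}
\begin{Proof}
  Consider the $h$ pairs $\{l,n+1-l\}$ with $l\le h$. The two weights in a pair differ by at least $d$. Call a pair \emph{split} if $|u(Y_l)-u(Y_{n+1-l})|\ge\rho$ for all $u\in\mathcal U$, and let $\nu$ be the number of split pairs. Exchanging the entries of a pair preserves the distribution of $Y$ and the set of split pairs. Condition on $Y$ up to exchanges within split pairs. Then $Y$ is uniform on a copy of $\{0,1\}^\nu$, where $1$ means that the heavier voter has the higher entry. Each upward step in this cube raises every total score by at least $\rho d$.

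  Let $y^0,\dots,y^\nu$ be a maximal chain and $L=\lceil R/(\rho d)\rceil$. Then $o_R(y^l)\le v(y^{l+L})-v(y^{l-L})$, where we read $v(y^l)$ as $0$ for $l<0$ and as $1$ for $l>\nu$. So $\sum_lo_R(y^l)\le2L$. In a uniformly random maximal chain, $y^l$ is uniform on the $l$th layer. Hence the conditional expectation of $o_R(Y)$ is at most
  $$
    2L\cdot\max_l\,2^{-\nu}\binom{\nu}{l}\le\frac{2L}{\sqrt{\nu+1}}.
  $$

  It remains to estimate $\nu$. Let $r=\lceil\rho n\rceil$. Mark the $r$ largest entries of the fixed vector as high and the $r$ smallest as low. A pair is split if both voters are in $S_t$, the first receives a high entry, and the second a low entry. This event has probability $t^2r^2/(n(n-1))\ge\rho^2/4$. For two different pairs the joint probability is $t^4r^2(r-1)^2/(n(n-1)(n-2)(n-3))$, so the covariance is at most $C/n$. The number of such events thus has variance at most $Ch$. By Chebyshev's inequality, $\nu\ge\rho^2h/8$ except with probability at most $C_\rho/h$. So $\E[(\nu+1)^{-1/2}]\le C_\rho/\sqrt h\le C_\rho\gamma^4$.
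\end{Proof}

We can now put the pieces together.

\begin{Theorem}
  \label{thm_main}
  For each $0<\rho\le\frac12$ there is a constant $C_\rho$ such that every tally game $v$ with weights $w$ and every anonymous distribution $p$ satisfy
  $$
    \|\varphi^p(v)-w\|_1\le C_\rho\,\Delta^{1/10}+2\,\theta_v(\sqrt\Delta)+2\,p\big(\{x:x\text{ is not $\rho$-dispersed}\}\big).
  $$
\end{Theorem}
\begin{Proof}
  The left hand side is at most $2$, so we may assume $\gamma\le\frac18$. It is also convex in $p$, and $p$ is a mixture of uniform distributions on the permutations of single vectors. So we may assume that $X$ is a uniformly random permutation of a fixed $\rho$-dispersed vector. Write $\Phi=\Phi^-+\Phi^+$, and cut the time interval in Equation~(\ref{eq_split}) at $\eta$ and $1-\eta$.

  By Markov's inequality, $w(S_\eta)\ge\sqrt\Delta$ has probability at most $\eta/\sqrt\Delta\le\gamma$. Hence
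  $$
    \|\Phi[0,\eta]\|_1=F^-(\eta)+F^+(\eta)\le\theta_v(\sqrt\Delta)+2\gamma.
  $$
  Lemma~\ref{lemma_bulk}(ii) gives $D(\Phi[\eta,1-\eta])\le C_\rho\gamma\log^2(1/\gamma)$. For $z=\Phi[1-\eta,1]$ we distinguish two cases.
  \begin{itemize}
    \item Let $d\ge\gamma\delta$. Put $S=S_{1-\eta}$ and $R=w(N\setminus S)$. Then $R$ is independent of $X$ and has mean $\eta$. Both $(X_S,0)$ and $(X_S,1)$ are $R$-close to $X$. Lemma~\ref{lemma_anticoncentration} with $t=1$ gives
    $$
      \|z\|_1=\E[\operatorname{unc}_X(S)]\le\E[o_R(X)]\le C_\rho(1+\eta/d)\gamma^4\le C_\rho\gamma.
    $$
    \item Let $d<\gamma\delta$. The weights in $N_0$ lie in $[\delta-d,\delta]$ and $w(N_0)\ge\frac12$, so $\frac12\le|N_0|\,\delta\le2$. Let $i,i'\in N_0$ and $t\ge\frac12$. We have $\partial_if^-(t\one)=\E[v(Y^1)-v(Y^0)]$ for $Y^1=(X_{S_t\cup\{i\}},0)$ and $Y^0=(X_{S_t\setminus\{i\}},0)$. By anonymity, $\partial_{i'}f^-(t\one)$ is the same expression with the entries $i$ and $i'$ exchanged in both vectors. This exchange alters each total score by at most $d$. Thus
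    $$
      |\partial_if^-(t\one)-\partial_{i'}f^-(t\one)|\le\E[o_d(Y^1)]+\E[o_d(Y^0)]\le C_\rho\gamma^4,
    $$
    by Lemma~\ref{lemma_anticoncentration} if $d>0$, and trivially if $d=0$. The same holds for $f^+$. Integration gives $|z_i-z_{i'}|\le C_\rho\eta\gamma^4=C_\rho\delta\gamma^2$.

    Let $\lambda=\min_{i\in N_0}z_i/\delta$. Since $\|z\|_1\le1$, we have $\lambda\le2$. Therefore
    $$
      \sum_{i\in N_0}|z_i-\lambda w_i|\le|N_0|\,(C_\rho\delta\gamma^2+\lambda d)\le C_\rho\gamma.
    $$
    By Lemma~\ref{lemma_bulk}(i), the remaining $2h$ voters contribute at most $C_\rho\gamma\log(1/\gamma)+8\gamma$ to $\|z-\lambda w\|_1$.
  \end{itemize}
  In both cases $D(z)\le C_\rho\gamma\log(1/\gamma)$. Altogether $D(\varphi^p(v))\le\theta_v(\sqrt\Delta)+C_\rho\gamma\log^2(1/\gamma)$. As $\gamma\log^2(1/\gamma)\le C\Delta^{1/10}$, Inequality~(\ref{eq_normalize}) completes the proof.
\end{Proof}

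For independent votes the end of the roll-call can be avoided. For the lower bound $v(x_S,0)$ it makes no difference whether a voter has said $0$ or has not been called. So the roll-call is the initial part of a longer one.

\begin{Theorem}
  \label{thm_iid}
  Let the votes be independent with a common distribution $\mu$ such that $\mu(\{0\})\ge\rho$ and $\mu(\{1\})\ge\rho$, where $\rho>0$, and let $p$ be their joint distribution. For every tally game $v$ with weights $w$ and every $q>0$ we have
  $$
    \|\varphi^p(v)-w\|_1\le C\rho^{-2}\,\ell\big(\min\{q,\rho\}/\Delta\big)+2\,\theta_v(q).
  $$
  If $q$ and $\rho$ are fixed and $\theta_v(q)=0$, this is $O(\sqrt\Delta\log^2(1/\Delta))$ as $\Delta\to0$.
\end{Theorem}
\begin{Proof}
  Let $\eta=\min\{q,\rho\}/2$. We may assume $\eta\ge4\Delta$. Write $\mu$ as the mixture of the point mass at $0$, with coefficient $\rho$, and a distribution $\hat\mu$. Then $\hat\mu(\{1\})\ge\rho$. Define $\hat f$ and $\hat\Phi$ like $f^-$ and $\Phi^-$, but for independent votes with distribution $\hat\mu$. We have $f^-(y)=\hat f((1-\rho)y)$, so that
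  $$
    \Phi^-[0,1]=\hat\Phi[0,1-\rho].
  $$
  By Chebyshev's inequality, at least $\rho n/2$ of the new votes equal $1$, except with probability at most $4/(\rho n)\le2\Delta/\eta$. Conditioning on this event preserves anonymity and gives a scheme with parameter $\rho/2$. So Lemma~\ref{lemma_key} yields
  $$
    D(\hat\Phi[\eta,1-\rho])\le C\rho^{-2}\ell(\eta/\Delta)+2\Delta/\eta.
  $$
  The variable $w(S_\eta)$ has mean $\eta\le q/2$ and variance at most $\eta\Delta$. Hence
  $$
    \|\hat\Phi[0,\eta]\|_1\le\max_{w(S)<q}v(\one_S,0)+\Delta/\eta.
  $$
  The vector $\Phi^+[0,1]$ is treated in the same way, with the roles of $0$ and $1$ exchanged. Since $\Delta/\eta\le C\ell(\eta/\Delta)$ and $\ell(\eta/\Delta)\le\sqrt2\,\ell(2\eta/\Delta)$, the claim follows from (\ref{eq_normalize}) and (\ref{eq_split}).
\end{Proof}

We remark that the uniform distribution on $j$ levels is the case $\rho=1/j$. So the index for $(j,k)$ games from \cite{freixas} is covered, with a bound that does not involve $k$. For $j=k=2$, $\rho=\frac12$, and $q=\min\{Q,1-Q\}$ we recover Neyman's theorem.

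Under an anonymous distribution, voters of equal weight have equal power. So, if the bound in either theorem tends to zero, then $\varphi_i^p(v)/w_i\to1$ whenever the voters of weight $w_i$ together keep a share bounded away from zero. This is the form of Penrose's limit theorem considered in \cite{lm}.

Large voters do not disturb the proportionality among the small ones. Assume $\theta_v(q)=0$ in Theorem~\ref{thm_iid}, and let $1\le h\le n$ be arbitrary. In the proof take $\eta=\rho h^{-1/3}$, apply Lemma~\ref{lemma_key} with $\delta=w_h$, so that $M\ge h$, and use Markov's inequality for $w(S_\eta)$. This gives a $\lambda$ with
$$
  \sum_{i\ge h}|\varphi_i^p(v)-\lambda w_i|\le C_{\rho,q}\,h^{-1/3}\log^2(h+2),
$$
without any assumption on the weights.

The following examples show that the exponent $\frac12$ is optimal and that the assumptions cannot simply be dropped.

\begin{Example}
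  Let $n$ be even and $\alpha=(8n\log n)^{-1/2}$. Give half of the voters the weight $(1+\alpha)/n$ and the others the weight $(1-\alpha)/n$. Let $v(x)=1$ if the voters choosing $1$ have weight at least $(n+1)/(2n)$, and $v(x)=0$ otherwise. Then $\theta_v(\frac14)=0$. For anonymous $p$, the vector $\varphi^p(v)$ is the Shapley-Shubik index of the underlying weighted majority game \cite{hu,kurz}. The first $l$ voters in a random ordering have weight $(l+\alpha Z_l)/n$, where $Z_l$ is a sum of $l$ signs drawn without replacement. By Hoeffding's inequality, each of the events $\alpha Z_{n/2}\ge\frac12$ and $\alpha Z_{n/2+1}\le-\frac12$ has probability at most $1/n$. Outside these events the pivot is the voter in position $n/2+1$. So $\|\varphi^p(v)-\frac1n\one\|_1\le4/n$ and $\|\varphi^p(v)-w\|_1\ge\alpha-4/n$, which is of order $\sqrt{\Delta/\log(1/\Delta)}$.
\end{Example}

\begin{Example}
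  The unanimity rule is a tally game for all weights, and each voter has power $1/n$. So a term like $\theta_v$ is needed. Next, let $J=\{0,\frac12,1\}$ and accept if and only if $\sum_iw_ix_i\ge\frac12$. If everybody abstains, i.e., chooses $\frac12$, then the last voter is the pivot. Again each voter has power $1/n$, so some dispersion is needed.
\end{Example}

\begin{Example}
  A large number of voters alone does not restore the invariance. Let $J=\{0,\frac12,1\}$ and split the voters into two halves. An abstention counts as ``yes'' in the first half and as ``no'' in the second, and the majority decides. Let the votes be independent with probabilities $\mu_0,\mu_{1/2},\mu_1$, where $\mu_1>\mu_0$. With probability tending to $1$ the proposal passes, and then the pivot is uniform among the voters counted as ``yes''. So the power of the first half tends to $(\mu_{1/2}+\mu_1)/(\mu_{1/2}+2\mu_1)$. This is $\frac9{17}$ for the probabilities $(0.1,0.1,0.8)$ and $\frac9{11}$ for $(0.1,0.7,0.2)$.
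\end{Example}

\section{Unordered alternatives}
\label{sec_unordered}

For games that are not monotonic, uncertainty is measured in \cite{kurz} by the number of outcomes that are still possible. We apply this idea to weighted committees in the sense of \cite{kmn}. Let $J$ now be a finite set of ballots, e.g., rankings of candidates. Let $\Sigma\subseteq\mathbb R^J$ be the simplex of tallies, with vertices $e_a$ for $a\in J$. A \emph{rule} is a mapping $G\colon\Sigma\to K$, where $2\le k=|K|<\infty$, such that every outcome is attained at some tally with positive entries.

\begin{Definition}
  \label{def_unordered}
  After the voters in $S$ have been called, an outcome is \emph{possible} if it equals $G(y)$ for some $y\in\Sigma$ with $y\ge\sum_{i\in S}w_ie_{x_i}$. By $\psi_i^p(G,w)$ we denote the expected number of outcomes that cease to be possible when voter $i$ is called, divided by $k-1$.
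\end{Definition}

Here the outstanding weight may be divided among the ballots in any way, as if the remaining voters could split their shares. For plurality and approval voting with a fixed tie-breaking order this makes no difference, since each candidate has a most favorable ballot. For uniform $p$ we then obtain exactly the measure of \cite{kurz}. For other rules the two notions can differ, and our result concerns Definition~\ref{def_unordered} only.

We call $G$ a \emph{hyperplane rule}, cf.~\cite{mpr}, if $G(y)$ is determined by the signs of finitely many non-constant affine functions on $\Sigma$. With a fixed tie-breaking order, plurality, approval, Borda, Copeland, maximin, and instant runoff are examples.

\begin{Theorem}
  \label{thm_unordered}
  Let $G$ be a rule, and let the votes be independent with a common distribution $\mu$ of full support. As $\Delta\to0$, the distance $\|\psi^p(G,w)-w\|_1$ is
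  \begin{itemize}
    \item[(i)] $O(\sqrt\Delta\log^2(1/\Delta))$ if $G$ is constant in a neighborhood of $\mu$;
    \item[(ii)] $O(\Delta^{1/10})$ if $G$ is a hyperplane rule.
  \end{itemize}
  The implied constants depend on $G$ and $\mu$ only.
\end{Theorem}
\begin{Proof}
  Let $g_x(S)$ be the number of outcomes that are no longer possible, divided by $k-1$. Then $g_x(\emptyset)=0$, $g_x(N)=1$, and $\psi^p(G,w)=\Phi[0,1]$. Embed $J$ in $[0,1]$ and let $\mathcal V$ consist of the indicators of the ballots, so that (b) holds. Let $\rho=\min_a\mu(a)$. Except with probability $O(\Delta)$, every ballot is cast by at least $\rho n/2$ voters. Conditioning on this event gives a scheme with parameter $\rho/2$ and changes each $\Phi[a,b]$ by $O(\Delta)$ in the $\ell_1$-norm. So Lemmas~\ref{lemma_key} and~\ref{lemma_bulk} apply up to this error. By (\ref{eq_normalize}) it remains to bound the contributions of $[0,\eta]$ and $[1-\eta,1]$. By the definition of a rule there is a $q>0$ such that $g_x(S)=0$ whenever $w(S)\le q$.

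  For (i) fix $0<\eta\le\min\{q,1\}/2$ such that $G$ is constant within $\ell_1$-distance $5\eta$ of $\mu$. By Chebyshev's inequality, except with probability $O(\Delta)$, both $w(S_\eta)$ and $w(N\setminus S_{1-\eta})$ are at most $2\eta$ and the final tally is within distance $\eta$ of $\mu$. Then no outcome is eliminated before time $\eta$ or after time $1-\eta$. Lemma~\ref{lemma_key} gives the claim.

  For (ii) use the parameters (\ref{eq_parameters}) and Lemma~\ref{lemma_bulk}(ii). Markov's inequality gives $\|\Phi[0,\eta]\|_1\le\eta/q$. Let $R=w(N\setminus S_{1-\eta})$. If two outcomes are still possible at time $1-\eta$, then one of the defining affine functions $L$ vanishes at some completion of the tally. Its final value $\sum_iw_iL(e_{X_i})$ is then $O(R)$ in absolute value. Fix ballots $a,b$ with $L(e_a)>L(e_b)$. Generate each vote so that with probability $2\rho$ it is chosen from $\{a,b\}$ by a fair coin. Condition on everything except the results of the $\nu$ coins tossed among the $h$ heaviest voters. Each of these coins changes the final value of $L$ by at least $\delta(L(e_a)-L(e_b))$. So a maximal chain in $\{0,1\}^\nu$ contains $O(1+R/\delta)$ points at which this value is $O(R)$. As in the proof of Lemma~\ref{lemma_anticoncentration}, their total probability is $O((1+R/\delta)/\sqrt{\nu+1})$. The variable $\nu$ is binomial and independent of $R$, with $\E[1/(\nu+1)]\le1/(2\rho h)$. Summing over the finitely many $L$ gives
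  $$
    \|\Phi[1-\eta,1]\|_1=O\big((1+\eta/\delta)/\sqrt h\big)=O(\gamma^2).
  $$
\end{Proof}

\section{The limiting case}
\label{sec_limiting_case}

Theorems~\ref{thm_main} and~\ref{thm_iid} allow $J=[0,1]$. For this set of levels the index $\varphi$ of \cite{kurz} uses independent uniform votes, which almost surely avoid $0$ and $1$. It is shown there that $\varphi(v)=w$ for additive games such as $v(x)=\sum_iw_iu(x_i)$. Asymptotically the same is true for monotonic combinations of such averages.

\begin{Theorem}
  Let $u^1,\dots,u^s$ be continuous scores on $[0,1]$. Let $G\colon[0,1]^s\to[0,1]$ be a non-decreasing Borel function with $G(\mathbf 0)=0$ and $G(\one)=1$ that is continuous at these two points. For independent uniform votes, the games
  $$
    v(x)=G\Big(\sum_{i}w_iu^1(x_i),\dots,\sum_{i}w_iu^s(x_i)\Big)
  $$
  satisfy $\|\varphi(v)-w\|_1\to0$ as $\Delta\to0$.
\end{Theorem}
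\begin{Proof}
  The game $v$ is a tally game with scores $u^1,\dots,u^s$. Choose $0<\rho<\frac14$ with $u^l(1-2\rho)-u^l(2\rho)\ge\rho$ for all $l$. By Chebyshev's inequality, each of $[0,2\rho]$ and $[1-2\rho,1]$ contains at least $\rho n$ votes, except with probability at most $4\Delta/\rho$. In that case $X$ is $\rho$-dispersed. Moreover, $\theta_v(q)\le G(q\one)+1-G((1-q)\one)$, which tends to $0$ with $q$. Now apply Theorem~\ref{thm_main}.
\end{Proof}

For uniform votes one cannot admit all tally games at once, since a rule may react to levels that are chosen only by a handful of voters.

\begin{Example}
  Let $n/2$ light voters have weight $1/n^2$ each, and let the others share the remaining weight equally. Write $\bar x=\sum_iw_ix_i$. Accept if $\bar x\ge0.6$, or if $\bar x\ge0.4$ and some vote is at least $1-1/n$. This is a tally game with $\theta_v(0.4)=0$. With probability tending to $1/(20e)$, exactly one vote is at least $1-1/n$, and it belongs to a light voter who is called after time $0.9$. By the law of large numbers, the weighted sum of the declared votes is close to $0.45$ at time $0.9$ and close to $0.5$ at the end. So that voter is the pivot. The light voters thus keep a total power of at least $1/(20e)-o(1)$, although their total weight tends to $0$.
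\end{Example}

\section{Conclusion}
\label{sec_conclusion}

With more than two levels of approval the roll-call index depends on the distribution of the votes, and it can do so even when there are many voters. We have shown that this dependence vanishes in tally games with small weights, as long as the votes are anonymous and dispersed and the rule is not close to unanimity. For such bodies the customary choice of the uniform distribution on finitely many levels is harmless. Moreover, a target distribution of power with small entries is approximately attained by using it as the weight vector, for all of these rules and distributions at once.

Some questions remain. We do not know whether the exponent $\frac12$ of Theorem~\ref{thm_iid} extends to all anonymous distributions on dispersed votes. Our bounds are in the $\ell_1$-norm and do not control the ratio $\varphi_i^p(v)/w_i$ for a voter whose weight is exceptional. Finally, it would be interesting to prove Theorem~\ref{thm_unordered} for rules like Borda and instant runoff when the outstanding voters cannot split their weight.

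\end{document}
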